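\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\problem}[1]{\begin{center}\fbox{\parbox{0.8\textwidth}{#1}}\end{center}}

\title{Assortment Planning with Sponsored Products:\\ A Short Proof via Revenue Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online retailer must display its sponsored products and may add organic products around them. Tang, Cai, Yuan and Han studied this problem under the multinomial logit model with position-dependent weights and a downward-closed constraint on the organic products. Their main theorem turns a $\beta$-approximate solution of an organic-only subproblem into a $\beta/(\beta+1)$-approximate solution of the whole problem. We derive this theorem from one inequality and a bisection over revenue targets. If the subproblem can be $\beta$-approximated for every positive no-purchase weight, the same inequality gives the ratio $\beta$. It also removes the need for their submodularity analysis. For rational data, we obtain an exact polynomial-time algorithm under a partition matroid constraint and a polynomial-time approximation scheme under one knapsack constraint. Their ratios in these cases were $1/(3+\epsilon)$ and $1/(4+\epsilon)$.
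\end{abstract}

\section{Introduction}

A page of an online marketplace usually shows two kinds of products. Sponsored products have been promised a place, whereas organic products appear at the platform's discretion. Both kinds compete for the same consumer, so the revenue earned from either kind depends on how the other is displayed.

\citet{tang} modeled this competition with the multinomial logit (MNL) model and allowed a downward-closed constraint on the organic products. Their main result (their Theorem~1) says that a $\beta$-approximate solution of a certain organic-only subproblem gives a $\beta/(\beta+1)$-approximation overall. They construct two assortments separately. One covers the sponsored share of the optimal revenue and relies on the linear programming method of \citet{davis}. The other covers the organic share. To solve the subproblem, they introduce a surrogate set function following \citet{elhousni}, prove it submodular through a three-case analysis, and invoke algorithms for constrained submodular maximization. The final ratios are $1/(3+\epsilon)$ for a partition matroid constraint and $1/(4+\epsilon)$ for a knapsack constraint.

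This raises the following question:

\begin{center}
\emph{Can one elementary argument deliver both the reduction and the final guarantees?}
\end{center}

In this paper, we give such an argument. Once a revenue target is fixed, a single matching places the sponsored products in the way most favorable to that target, whichever organic products are added. The sponsored products then enter the problem through just one number. Comparing this number with the optimal solution proves the main theorem of \citet{tang} in a few lines. If the subproblem can be $\beta$-approximated for every positive no-purchase weight, it gives the ratio $\beta$ (Theorem~\ref{thm:main}). The largest saving is in the subproblem: for a fixed target it is linear, so one line (Theorem~\ref{thm:linear}) replaces the surrogate function and its analysis. We then solve the partition matroid case exactly, and the knapsack case within a factor $1-\epsilon$ for every fixed $\epsilon>0$ (Corollary~\ref{cor}). We use only textbook facts about matchings, flows and linear programs.

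The tools have a long history. Optimizing a ratio by testing targets is the classical parametric method \citep{dinkelbach,megiddo}. It was applied to MNL assortments by \citet{rss}, and \citet{chen} combine it with bipartite matching for position-dependent weights, without sponsored products or side constraints. \citet{hashizume} and \citet{correa} showed that the method preserves approximation ratios, assuming respectively an approximation algorithm for signed linear objectives and a monotone feasible family. Theorem~\ref{thm:linear} adapts their principle to a problem with a mandatory part. The two estimates that give $\beta/(\beta+1)$ correspond to Lemmas~1 and~2 of \citet{tang}; here both are read off from the same test. Our linear knapsack subproblem is a case of budgeted matching, for which \citet{berger} gave an approximation scheme (see also \citealp{shioura}). We borrow their use of adjacent matchings and of guessing the best edges, and include the short proof that suffices when costs depend only on products.

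\section{Preliminaries and Problem Statement}

We use the model of \citet{tang} and keep their problem labels. The sets of sponsored and organic products are $\mathcal S$ and $\mathcal O$. The positions are divided into reserved positions $\mathcal R$, with $|\mathcal R|=|\mathcal S|$, and organic positions $\mathcal P$. Product $i$ has revenue $r_i\ge 0$, and it has weight $w(i,t)\ge 0$ in position $t$. The no-purchase weight is $w_0>0$. All data are rational.

\subsection{Choice model}

We write an assortment $\pi$ as a set of product--position pairs. For $v>0$, let
\[
W(\pi)=\sum_{(i,t)\in\pi}w(i,t),\qquad
N(\pi)=\sum_{(i,t)\in\pi}r_i\,w(i,t),\qquad
f_v(\pi)=\frac{N(\pi)}{v+W(\pi)} .
\]
Under the MNL model, the expected revenue of $\pi$ is $f(\pi)=f_{w_0}(\pi)$.

\subsection{Feasible assortment}

A \emph{sponsored placement} $\sigma$ is a perfect matching between $\mathcal S$ and $\mathcal R$ that puts each $i\in\mathcal S$ in its set $\mathcal R_i\subseteq\mathcal R$ of valid positions. We assume that one exists.

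Let $\mathcal I\subseteq 2^{\mathcal O}$ be a nonempty downward-closed family whose membership can be tested efficiently. An \emph{organic placement} $\tau$ is a matching between $\mathcal O$ and $\mathcal P$, possibly empty, whose set of products belongs to $\mathcal I$. Thus every subset of an organic placement is an organic placement. The feasible assortments are the unions $\sigma\cup\tau$.

\subsection{Problem formulation}

The planning problem and its organic-only subproblem are as follows.

\problem{\textbf{P.2}\quad Maximize $f(\sigma\cup\tau)$ over sponsored placements $\sigma$ and organic placements $\tau$.}

\problem{\textbf{P.5}$(v)$\quad Maximize $f_v(\tau)$ over organic placements $\tau$.}

The instance called \textbf{P.5} by \citet{tang} is \textbf{P.5}$(w_0')$, where $w_0'=w_0+\min_\sigma W(\sigma)$. For $\beta\in(0,1]$, a feasible solution is \emph{$\beta$-approximate} if its value is at least $\beta$ times the optimum. A \emph{$\beta$-approximation algorithm} finds such a solution in polynomial time. We write $\OPT$ for the optimal value of \textbf{P.2}.

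\section{Bisection Algorithm}

Given a revenue target $z\ge 0$, define the \emph{deficit} of the sponsored products by
\begin{equation}\label{eq:b}
b(z)=\min_\sigma\ \bigl\{z\,(w_0+W(\sigma))-N(\sigma)\bigr\}.
\end{equation}
A minimizer $\sigma_z$ is a minimum-weight perfect matching for the edge weights $(z-r_i)\,w(i,t)$, so it can be found in polynomial time \citep{schrijver}. An organic placement $\tau$ \emph{passes} at $z$ if $f(\sigma_z\cup\tau)>z$, and it \emph{fails} otherwise. Clearing the denominator gives
\begin{equation}\label{eq:fail}
\tau\text{ fails at }z\quad\Longleftrightarrow\quad N(\tau)\le b(z)+z\,W(\tau).
\end{equation}

The next lemma is the usual bisection for a ratio, with one final test to avoid a rounding loss.

\begin{lemma}\label{lem:search}
Let $\rho\in(0,1]$. Suppose that for each rational $z\ge0$ we can list, in polynomial time, candidate organic placements such that $z\ge\rho\,\OPT$ whenever all of them fail at $z$. Then we can find a $\rho$-approximate solution of \textbf{P.2} in polynomial time.
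\end{lemma}

\begin{proof}
Scale the revenues and weights to integers, and let $D=w_0+\sum_{i,t}w(i,t)$. Values of $f$ are fractions with denominator at most $D$, so distinct values differ by at least $D^{-2}$.

We maintain a feasible assortment $\pi$ and an interval $[\ell,u]$ with $f(\pi)\ge\ell$ and $u\ge\rho\,\OPT$. Start with $\pi=\sigma_0$, $\ell=0$ and $u=\max_i r_i$. Test the candidates at the midpoint $z$. If some $\tau$ passes, set $\pi=\sigma_z\cup\tau$ and $\ell=z$. Otherwise set $u=z$. After polynomially many halvings, $u-\ell\le D^{-2}$.

Now test $z=f(\pi)$. If all candidates fail, then $f(\pi)\ge\rho\,\OPT$. If one passes, it gives an assortment with revenue at least $f(\pi)+D^{-2}\ge u\ge\rho\,\OPT$.
\end{proof}

\section{Analysis: Choosing the organic products}

Fix an optimal solution $\sigma^*\cup\tau^*$ of \textbf{P.2}. Let $M=w_0+W(\sigma^*)+W(\tau^*)$, so that $\OPT=(N(\sigma^*)+N(\tau^*))/M$. Taking $\sigma=\sigma^*$ in \eqref{eq:b} gives the inequality on which the analysis rests:
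\begin{equation}\label{eq:key}
N(\sigma^*)+b(z)+z\,W(\tau^*)\le zM .
\end{equation}

Part (a) below is the main theorem of \citet{tang}. As in their proof, it uses just one solution of one instance of the subproblem.

\begin{theorem}\label{thm:main}
Let $\mathcal I$ be downward closed and let $\beta\in(0,1]$.
\begin{enumerate}
\item[(a)] From a $\beta$-approximate solution of \textbf{P.5}$(w_0')$, we can compute a $\frac{\beta}{\beta+1}$-approximate solution of \textbf{P.2} in polynomial time.
\item[(b)] A $\beta$-approximation algorithm for \textbf{P.5}$(v)$ that accepts every rational $v>0$ yields a $\beta$-approximation algorithm for \textbf{P.2}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\emptyset$ and the given solution $\tau$ as the candidates, and suppose that both fail at $z$. The failure of $\emptyset$ means $b(z)\ge0$, so \eqref{eq:key} gives $N(\sigma^*)\le zM$. Since $b(z)\le zw_0'$ by \eqref{eq:b}, the failure of $\tau$ gives $f_{w_0'}(\tau)\le z$. Hence
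\[
\beta N(\tau^*)\le z\,(w_0'+W(\tau^*))\le zM .
\]
Therefore $\OPT\le z+z/\beta$, and Lemma~\ref{lem:search} applies with $\rho=\beta/(\beta+1)$.

(b) It suffices to find candidates whose joint failure implies
\begin{equation}\label{eq:goal}
\beta N(\tau^*)\le b(z)+z\,W(\tau^*).
\end{equation}
Indeed, \eqref{eq:key} then gives $zM\ge N(\sigma^*)+\beta N(\tau^*)\ge\beta M\,\OPT$, and Lemma~\ref{lem:search} applies with $\rho=\beta$.

If $b(z)>0$, then $z>0$. Take a $\beta$-approximate solution $\tau$ of \textbf{P.5}$(v)$ with $v=b(z)/z$. By \eqref{eq:fail}, its failure means $f_v(\tau)\le z$. Then $\beta f_v(\tau^*)\le z$, which is \eqref{eq:goal}.

If $b(z)\le0$, take all organic placements with at most one pair. If they all fail, then $b(z)=0$ and $r_iw(i,t)\le z\,w(i,t)$ for each $(i,t)\in\tau^*$. Summing gives \eqref{eq:goal}.
\end{proof}

\subsection{Approximation algorithms for \textbf{P.5} and \textbf{P.2}}

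It remains to compute good candidates for concrete families $\mathcal I$. Condition \eqref{eq:fail} is linear in $\tau$, so we only need the following linear problem.

\problem{\textbf{P.L}\quad Given rational profits $p(i,t)\ge0$, maximize $p(\tau)=\sum_{(i,t)\in\tau}p(i,t)$ over organic placements $\tau$.}

\begin{theorem}\label{thm:linear}
Let $\mathcal I$ be downward closed. A $\beta$-approximation algorithm for \textbf{P.L} yields $\beta$-approximation algorithms for \textbf{P.2} and for \textbf{P.5}$(v)$, for every rational $v>0$.
\end{theorem}

\begin{proof}
Given $z$, run the algorithm with $p(i,t)=\max\{0,(r_i-z)\,w(i,t)\}$. Delete the pairs of zero profit from its output, and take the result $\tau$ as the candidate. If $\tau$ fails, then
\[
b(z)\ \ge\ N(\tau)-z\,W(\tau)\ =\ p(\tau)\ \ge\ \beta\,p(\tau^*)\ \ge\ \beta N(\tau^*)-z\,W(\tau^*).
\]
This is \eqref{eq:goal}, which proves the claim for \textbf{P.2}. Problem \textbf{P.5}$(v)$ is the case $\mathcal S=\emptyset$, $w_0=v$.
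\end{proof}

\paragraph{Partition matroid constraints.}
Suppose that $\mathcal O$ is partitioned into groups $\mathcal G_q$, and that $\mathcal I$ allows at most $\gamma_q\in\mathbb Z_{\ge0}$ products from $\mathcal G_q$. Form a network with an arc of capacity $\gamma_q$ from a source to each group $\mathcal G_q$. Add arcs of capacity one from each group to its products, from each product to each organic position, and from each organic position to a sink. The arc from $i$ to $t$ has profit $p(i,t)$, and the other arcs have profit zero. Integral flows correspond exactly to organic placements. An integral flow of maximum profit can be found in polynomial time \citep{schrijver}, so \textbf{P.L} can be solved exactly.

\paragraph{Knapsack constraints.}
Suppose that $\mathcal I=\{A\subseteq\mathcal O:\sum_{i\in A}c_i\le C\}$, where $c_i\ge0$ and $C\ge0$. Let $p^*$ be the optimal value of \textbf{P.L}, and let $p_{\max}$ be the largest profit of a pair.

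\begin{lemma}\label{lem:knap}
Under a knapsack constraint, an organic placement of profit at least $p^*-p_{\max}$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $Q=\{x\in\mathbb R_{\ge0}^{\mathcal O\times\mathcal P}:\sum_t x_{it}\le1\ \forall i,\ \sum_i x_{it}\le1\ \forall t\}$. The vertices of $Q$ are the matchings, and two adjacent vertices differ in a single alternating path or cycle \citep{schrijver}. Maximize profit over $Q\cap\{x:\sum_{i,t}c_ix_{it}\le C\}$ by linear programming, and let $x$ be an optimal vertex. Its profit is at least $p^*$, so we are done if $x$ is integral.

Otherwise, since only one constraint was added to $Q$, the point $x$ lies inside an edge of $Q$. The ends of this edge are matchings $\mu$ and $\mu'$. Each consists of the pairs with $x_{it}=1$ and every second pair of the fractional path or cycle. By averaging, one of them, say $\mu$, costs at most $C$, and $\max\{p(\mu),p(\mu')\}\ge p^*$.

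A product used by $\mu'$ but not by $\mu$ must be an end of the path, with its end pair in $\mu'$. There is at most one such product: if both end pairs are in $\mu'$, the path has odd length and one of its ends is a position. Delete this product's pair, if any, from $\mu'$. The remaining matching uses only products of $\mu$, so it costs at most $C$. Its profit is at least $p(\mu')-p_{\max}$. Return the better of this matching and $\mu$.
\end{proof}

\paragraph{Combining the results.}
We can now state the guarantees for the two constraints considered by \citet{tang}.

\begin{corollary}\label{cor}
Under a partition matroid constraint, \textbf{P.2} and \textbf{P.5}$(v)$ can be solved exactly in polynomial time. Under one knapsack constraint, both have a $(1-1/m)$-approximation algorithm for every fixed integer $m\ge2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:linear} it suffices to treat \textbf{P.L}, and the partition matroid case was settled above.

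For a knapsack constraint, enumerate all organic placements $H$ with at most $m$ pairs. When $|H|=m$, extend $H$ as follows. Remove its products and positions, subtract its cost from $C$, and set to zero every remaining profit greater than $p(H)/m$. Apply Lemma~\ref{lem:knap} and add the result to $H$. Return the best placement found.

An optimal placement with at most $m$ pairs is enumerated directly. Otherwise, let $H$ consist of its $m$ most profitable pairs. Its other pairs remain feasible and keep their profits, so the extension of $H$ has profit at least $p^*-p(H)/m\ge(1-1/m)\,p^*$.
\end{proof}

Already $m=2$ improves on the knapsack ratios of \citet{tang}, which are $1/(3+\epsilon)$ for \textbf{P.5} and $1/(4+\epsilon)$ for \textbf{P.2}.

\section{Conclusion}

For a fixed revenue target $z$, the sponsored products affect the organic decision only through their deficit $b(z)$. Inequality \eqref{eq:key} for this deficit gives the $\beta/(\beta+1)$ theorem. It gives the ratio $\beta$ when the subproblem can be approximated at the no-purchase weights $b(z)/z$. It also reduces the organic decision to a linear matching problem, so submodular optimization is unnecessary in this model.

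\section{Appendix}

Theorem~2 of \citet{tang} reduces \textbf{P.5} to their surrogate problem \textbf{P.6}. Nothing above uses this reduction. We add a short proof so that both of their theorems are covered.

Let $v=w_0'$, and let $\tau'$ be an optimal solution of \textbf{P.5}$(v)$ with its zero-weight pairs removed. We may assume $\tau'\neq\emptyset$, since otherwise the optimum is zero. Let $r'$ be the smallest revenue of a product in $\tau'$. For $U\subseteq\mathcal O\times\mathcal P$, let $h(U)$ be the maximum of $f_v$ over the subsets of $U$ that use each product at most once. This is their function $h$.

\problem{\textbf{P.6}\quad Maximize $\min\{h(U),r'\}$ over the sets $U\subseteq\{(i,t)\in\mathcal O\times\mathcal P:r_i\ge r'\}$ that use each position at most once and whose set of products belongs to $\mathcal I$.}

\begin{proposition}
An $\alpha$-approximation algorithm for \textbf{P.6} yields one for \textbf{P.5}$(w_0')$.
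\end{proposition}

\begin{proof}
Let $z=f_v(\tau')$, so that $\sum_{(i,t)\in\tau'}(r_i-z)\,w(i,t)=zv$. Deleting a pair with a negative term would raise $f_v$ above $z$, so $r'\ge z$. Thus $\tau'$ is feasible for \textbf{P.6} with value at least $z$, and an $\alpha$-approximate solution $U$ has $h(U)\ge\alpha z$.

A subset of $U$ attaining $h(U)$ is an organic placement. To find one, set the weights outside $U$ to zero and replace $\mathcal I$ by $2^{\mathcal O}$. Then \textbf{P.L} is ordinary bipartite matching, so Theorem~\ref{thm:linear} solves the modified \textbf{P.5}$(v)$ exactly. Delete the pairs outside $U$ from this solution. If the algorithm for \textbf{P.6} needs $r'$ as input, try its at most $|\mathcal O|$ possible values and keep the best feasible result.
\end{proof}

\end{document}
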